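# Lot Sizing with Minimum Order Quantity: Quadratic Time for Monotone Bounds and Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single item lot sizing with minimum order quantities over $T$ periods. We assume that the minimum order quantities and the non-negative unit and fixed costs are non-increasing in time, that capacities are non-decreasing in time, and that holding costs are arbitrary non-decreasing functions of inventory. We solve this problem in $O(T^2)$ steps. Park and Klabjan obtained $O(T^7)$ for the subcase of constant capacity and linear costs. We prove that already in this subcase every algebraic computation tree needs $\Omega(T^2)$ steps, so our algorithm is optimal in that model. For linear holding costs we also obtain a linear programming extended formulation of size $O(T^2)$. If any one of the four orderings in time is dropped, the problem is NP-hard.

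## 1 Introduction

In single item lot sizing, one chooses how much to produce in each period so that known demands are met at least cost. A minimum order quantity (MOQ) adds the rule that a period produces either nothing or at least a prescribed amount. When these amounts vary over time, their subset sums can create exponentially many inventory levels. We show that for monotone data, $O(T)$ levels per period suffice.

Period $t=1,\dots,T$ has demand $d_t\ge0$, MOQ $l_t\ge 0$, and capacity $u_t\ge l_t$ with $u_t>0$. For a production vector $x$ and a setup vector $y$, write
$$D_t=\sum_{s\le t}d_s,\qquad X_t=\sum_{s\le t}x_s,\qquad Y_t=\sum_{s\le t}y_s,\qquad I_t=X_t-D_t .$$
A *plan* is a pair $(x,y)$ with
$$y_t\in\{0,1\},\qquad l_ty_t\le x_t\le u_ty_t,\qquad X_t\ge D_t\qquad (t=1,\dots,T).$$
We seek a plan that minimizes
$$\sum_{t=1}^T\big(f_ty_t+p_tx_t+h_t(I_t)\big),\tag{1}$$
where $f_t$ is the fixed cost, $p_t$ the unit cost, and $h_t$ the holding cost function. Following Park and Klabjan [1], we denote the feasible set by $S(l_t,u_t)$. We drop the subscript of a constant bound, and write $\emptyset$ for no MOQ and $\infty$ for no capacity.

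Two lines of earlier work are relevant:

1. exact algorithms under lower and upper bounds on production, and
2. linear programming (LP) extended formulations.

For constant MOQ, Lee [2] and Okhrin and Richter [3] treated $S(l,\infty)$. For $S(l,u)$, Okhrin and Richter [4] gave an $O(T^3)$ algorithm for constant holding cost, and Hellion *et al.* [5] gave an $O(T^6)$ algorithm for concave costs. Later algorithms allow any fixed number $m$ of time-invariant breakpoints in the production cost [6, 7, 8, 9]. They reach $O(T^{m+2})$ for piecewise linear costs [8], and $S(l,u)$ has two breakpoints. Mehiri *et al.* [10] allow time-dependent bounds of bounded additive dimension, a condition that monotone MOQs need not satisfy.

For non-increasing MOQs and costs, Li *et al.* [11] proved that $S(l_t,\infty)$ is polynomially solvable. The main theorem of [1] solves $S(l_t,u)$ with non-increasing MOQs and non-increasing linear costs in $O(T^7)$ steps. We know of no later improvement of that bound. Without MOQ, Chung and Lin [12] solved $S(\emptyset,u_t)$ in $O(T^2)$ steps when capacities are non-decreasing and unit and fixed costs are non-increasing; see also [13]. Table 1 compares these results with ours.

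| Case | Costs | Earlier bound | This paper |
|---|---|---|---|
| $S(l_t,u)$ | non-increasing linear | $O(T^7)$ [1] | $\Theta(T^2)$ |
| $S(l_t,\infty)$ | non-increasing linear | polynomial [11] | $\Theta(T^2)$ |
| $S(l,u)$ | constant holding cost | $O(T^3)$ [4] | $O(T^2)$ |
| $S(\emptyset,u_t)$ | non-increasing unit and fixed | $O(T^2)$ [12] | $O(T^2)$ |
| $S(l_t,u_t)$ | (A3) and (A4) of Section 2 | none known to us | $\Theta(T^2)$ |

Table 1: Running times with $l_t$ non-increasing and $u_t$ non-decreasing. Lower bounds are for algebraic computation trees.

On the polyhedral side, Pochet and Wolsey gave compact formulations without MOQ, for constant [14] and for non-decreasing [15] capacities, under ordered costs. With constant MOQ and ordered costs, the formulations of [1] have size $O(T^4)$, or $O(T^3)$ if $l=u$. That paper asks for formulations with time-dependent data, and whether its ordering assumptions can be relaxed.

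We contribute the following.

1. We solve $S(l_t,u_t)$ in $O(T^2)$ steps when $l_t$, $p_t\ge0$ and $f_t\ge0$ are non-increasing in time, $u_t$ is non-decreasing in time, and each $h_t$ is a non-decreasing function (Theorem 1).
2. Under the same orderings and with linear holding costs, we give an LP extended formulation of size $O(T^2)$ (Theorem 2).
3. We prove an $\Omega(T^2)$ lower bound for algebraic computation trees that already holds for the problem solved in [1] (Theorem 3).
4. We show that dropping any one of the four orderings makes the problem NP-hard (Theorem 4).

Several ingredients are borrowed. Regeneration points go back to Florian and Klein [16]. The division of a production sequence into minimum lots, one free lot, and full lots appears in [1, 4]. Production levels generated forward and backward from regeneration points are used in [17, 10], and merging sorted lists of states is used in [8, 9]. The main new steps are Lemmas 3(ii) and 4, which leave at most two ways of producing minimum lots from a regeneration point, and the construction behind Theorem 3.

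Section 2 develops the algorithm and Section 3 the formulation. Section 4 contains the lower bound and the hardness results. Deferred proofs are in Appendix A.

## 2 Polynomial Case

Throughout Sections 2 and 3 we assume the following.

| | | |
|---|---|---|
| (A1) | Non-increasing MOQ | $l_1\ge\cdots\ge l_T$ |
| (A2) | Non-decreasing capacity | $u_1\le\cdots\le u_T$ |
| (A3) | Non-increasing unit cost | $p_1\ge\cdots\ge p_T\ge0$, and each $h_t$ is a non-decreasing function |
| (A4) | Non-increasing fixed cost | $f_1\ge\cdots\ge f_T\ge0$ |

A step is an arithmetic operation, a comparison, or an evaluation of some $h_t$. The functions $h_t$ need not be convex, concave, or continuous. They may take the value $+\infty$, so storage limits and the requirement $I_T=0$ are covered. Linear holding costs can be absorbed into the unit costs, after which (A3) is the usual Wagner–Whitin condition. We may take capacities to be finite, since any lot larger than $\max\{D_T,l_1,1\}$ can be cut to that size.

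Put $p_{T+1}=f_{T+1}=0$ and $g_t(X)=(p_t-p_{t+1})X+h_t(X-D_t)$. Each $g_t$ is non-decreasing, and the cost (1) equals
$$\sum_{t=1}^T\big(f_ty_t+g_t(X_t)\big)=\sum_{t=1}^T\big((f_t-f_{t+1})Y_t+g_t(X_t)\big).\tag{2}$$

Next we apply the standard forwarding of demand, as in [1]:
$$\bar D_T=D_T,\qquad \bar D_{t-1}=\max\{D_{t-1},\,\bar D_t-u_t\}\quad(t=T,\dots,1).\tag{3}$$
By backward induction, every plan has $X_t\ge\bar D_t$. If $\bar D_0>0$, there is no plan. Otherwise, replacing $D$ by $\bar D$ leaves the set of plans unchanged. We make this replacement, keep the functions $g_t$ as already defined, and measure $d_t$ and $I_t$ with respect to the new demand. Thus
$$0\le d_t\le u_t\qquad(t=1,\dots,T).\tag{4}$$

A plan $(x',y')$ *dominates* $(x,y)$ if $X'_t\le X_t$ and $Y'_t\le Y_t$ for all $t$. A plan is *minimal* if no other plan dominates it. This notion does not depend on the costs.

**Lemma 1.** For every plan there is a minimal plan of no greater cost.

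*Proof.* The plans that dominate a given plan form a non-empty compact set. Any member minimizing $\sum_t(X_t+Y_t)$ is minimal. By (2), its cost is no greater. □

Call period $t$ *active* if $y_t=1$ and *idle* otherwise. A *run* is a maximal block of consecutive active periods. A time $t\in\{0,\dots,T\}$ with $I_t=0$ is a *regeneration point*. The next two lemmas are proved in Appendix A. The first adapts Lemmas 1, 2 and 6 of [1].

**Lemma 2.** Let $x_i>l_i$ in a minimal plan.

(i) If $j>i$ is active and $x_j<u_j$, then $I_t=0$ for some $i\le t<j$.

(ii) $I_t=0$ for some $t\ge i$.

**Lemma 3.** Let $t$ be active in a minimal plan, and let $k$ be the last period of its run.

(i) $I_j<x_t$ for some $t\le j\le k$. In particular, $I_k<x_k$.

(ii) $I_t<2x_t$.

Section 2.1 treats stretches of minimum lots, and Section 2.2 treats stretches of full lots. Section 2.3 joins them in one network, and Section 2.4 states the algorithm.

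### 2.1 Case: minimum lots

Let $0\le a\le t\le T$. A *lower path from $a$ to $t$* is a binary vector $(y_{a+1},\dots,y_t)$ whose levels $X_s=D_a+\sum_{r=a+1}^s l_ry_r$ satisfy the following conditions.

- (L1) $X_s\ge D_s$ for $a<s\le t$.
- (L2) $X_s<D_s+2l_s$ whenever $a<s\le t$ and $y_s=1$.
- (L3) $X_s<D_s+l_s$ whenever $a<s<t$, $y_s=1$ and $y_{s+1}=0$.

The empty vector is the only lower path from $a$ to $a$. Every prefix of a lower path is a lower path.

Suppose that a minimal plan has $I_a=0$ and $x_s=l_sy_s$ for $a<s\le t$. Then $(y_{a+1},\dots,y_t)$ is a lower path: (L2) is Lemma 3(ii), and (L3) is Lemma 3(i). The running time rests on the following count.

**Lemma 4.** For all $a\le t$, there are at most two lower paths from $a$ to $t$.

*Proof.* Let $y$ and $y'$ be distinct lower paths from $a$ to $t$. Suppose that they first differ in period $r$, with $y_r=1$ and $y'_r=0$. Let $s\le t$ be largest such that $y_r=\dots=y_s=1$. By (A1),
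$$X_s-X'_s\ge l_r\ge l_s .$$
If $s<t$, then (L3) for $y$ gives $X'_s\le X_s-l_s<D_s$, which contradicts (L1) for $y'$. Hence $s=t$. So the lexicographically larger of any two paths has $y_t=1$, and its final level is higher by at least $l_t$.

If there were three paths, the lexicographically largest would have $y_t=1$ and $X_t\ge D_t+2l_t$. This contradicts (L2). □

**Example.** Take the data $d=(4,2,3,4,11,12)$, $l=7$, $u=12$ from [1], and let $a=0$. The lower paths are $10$ and $11$ for $t=2$, $101$ and $111$ for $t=3$, and $1010$ and $1011$ for $t=4$. The path $111$ has no extension, because $1110$ violates (L3) and $1111$ violates (L2). □

### 2.2 Case: full lots

Full lots are determined backward, as in the problem without MOQ [12, 13]. For $1\le b\le T$, define the *upper path to $b$* by $Z^b_b=D_b$ and, for $t=b,\dots,2$,
$$Z^b_{t-1}=\begin{cases}Z^b_t-u_t&\text{if } Z^b_t-u_t\ge D_{t-1},\\ Z^b_t&\text{otherwise.}\end{cases}\tag{5}$$
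By induction, $Z^b_t\ge D_t$ for $1\le t\le b$.

**Lemma 5.** Let $1\le i\le b$. If a minimal plan has $I_b=0$ and $x_s=u_sy_s$ for $i<s\le b$, then $X_s=Z^b_s$ for $i\le s\le b$.

The proof is in Appendix A.

### 2.3 The network

We build a network with layers $0,\dots,T$. Each node has a *level*, which stands for cumulative production. Layer $t$ contains

1. a *lower node* for each lower path from any $a\le t$ to $t$, at the final level of that path, and
2. if $t\ge1$, an *upper node* $(b,t)$ for each $b\ge t$, at level $Z^b_t$.

The empty lower path at $t$ and the upper node $(t,t)$ both have level $D_t$. We identify them and call the resulting node $R_t$. Layer $0$ consists of $R_0$ alone. By Lemma 4, every layer has $O(T)$ nodes.

Each arc from layer $t-1$ to layer $t$ has a *label* in $\{0,1\}$, which stands for $y_t$. There are four kinds of arc.

1. A *lower arc* joins a lower path to each lower path that extends it by one entry. Its label is the new entry.
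2. An *upper arc* joins $(b,t-1)$ to $(b,t)$ for $2\le t\le b$. Its label is 1 if the two levels differ, and 0 otherwise.
3. A *link arc*, with label 1, joins a lower node of level $X$ to an upper node of level $Z$ whenever $l_t\le Z-X\le u_t$.
4. An *idle arc*, with label 0, joins $R_{t-1}$ to $R_t$ if $d_t=0$.

An arc with label $\eta$ that enters a node of level $\xi$ in layer $t$ has length $f_t\eta+g_t(\xi)$. A *route* is a directed path from $R_0$ to layer $T$.

**Lemma 6.** The levels and labels along any route define a plan whose cost is the length of the route. Every minimal plan arises in this way.

*Proof.* Every level in layer $t$ is at least $D_t$. An arc with label 0 keeps the level, and an arc with label 1 raises it by an amount in $[l_t,u_t]$. So a route defines a plan, and by (2) its length is the cost.

Now take a minimal plan, and let $a<b$ be consecutive regeneration points. If $a+1,\dots,b$ are all idle, then $D_a=D_b$. Hence $b=a+1$, and the plan uses an idle arc.

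Otherwise, let $i$ be the first period in $\{a+1,\dots,b\}$ with $x_i>l_i$. If there is none, let $i$ be the last active period in this range. Then $x_s=l_sy_s$ for $a<s<i$. Also $x_s=u_sy_s$ for $i<s\le b$: in the first case by Lemma 2(i), and in the second because these periods are idle. By Section 2.1 and Lemma 5, the plan follows lower arcs from $R_a$ to layer $i-1$, then a link arc to $(b,i)$, and then upper arcs to $R_b$.

Finally, suppose that the last regeneration point $a$ is less than $T$. Lemma 2(ii) gives $x_s=l_sy_s$ for all $s>a$. So the plan ends with a lower path from $a$ to $T$. □

Only link arcs can number more than $O(T)$ per layer. We compress them with the prefix and suffix device for sliding window minima [18, 19].

**Lemma 7.** Suppose that the lower nodes of layer $t-1$ and the upper nodes of layer $t$ are sorted by level. In $O(T)$ steps, the link arcs between them can be replaced by an acyclic network with $O(T)$ auxiliary nodes and arcs, without changing the plans defined by routes or their lengths.

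The proof is in Appendix A. In the replacement, arcs that enter layer $t$ have label 1 and the length given above. Arcs that enter auxiliary nodes have length zero and no label.

### 2.4 Summary of Overall Algorithm

**Algorithm 1** LayeredMOQ

*Input:* an instance satisfying (A1)–(A4). *Output:* an optimal plan, or $\emptyset$ if there is no plan.

- **Step 0.** Forward the demand by (3). If $\bar D_0>0$, return $\emptyset$.
- **Step 1.** For $t=T$ down to 1, list the upper nodes of layer $t$ in order of level.
- **Step 2.** For $t=1,\dots,T$, list the lower nodes of layer $t$ in order of level. Create the arcs from layer $t-1$ to layer $t$, using Lemma 7 in place of the link arcs.
- **Step 3.** Find a shortest route and return its plan.

The returned plan is optimal by Lemmas 1, 6 and 7. It remains to count steps.

In Step 1, rule (5) splits the sorted list of layer $t$ into two sublists. One keeps its levels, and the other is shifted down by $u_t$. Both remain sorted, so merging them and inserting $R_{t-1}$ takes $O(T)$ steps.

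In Step 2, whether an extension satisfies (L1)–(L3) depends only on the level and last entry of the parent path, so each test takes $O(1)$ steps. The extensions by 0 form a sorted list, and so do the extensions by 1. Merging them and inserting $R_t$ takes $O(T)$ steps by Lemma 4.

The resulting network is acyclic and has $O(T^2)$ nodes and arcs, so Step 3 takes $O(T^2)$ steps. We have proved the following.

**Theorem 1.** Under (A1)–(A4), Algorithm 1 finds a minimum cost plan for $S(l_t,u_t)$, or reports that no plan exists, in $O(T^2)$ steps.

The problem solved in $O(T^7)$ steps in [1] is the case $u_t=u$, $f_t=0$, $h_t=0$.

## 3 Linear Programming Extended Formulation

Suppose that the instance is feasible and that holding costs are linear. We absorb them into $p$, which preserves (A3). The network of Algorithm 1 depends only on $d$, $l$ and $u$, so the standard passage from a dynamic program to an LP [20] gives one formulation for all admissible costs.

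Let $E_t$ be the set of arcs that enter a node of layer $t$. For $e\in E_t$, let $\eta_e$ be its label and $\xi_e$ the level of its head. Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of arcs leaving and entering $v$. With one variable $\varphi_e$ for each arc, consider
$$\begin{aligned}
\min\quad&\sum_{t=1}^T(f_ty_t+p_tx_t)\\
\text{s.t.}\quad&\sum_{e\in\delta^+(R_0)}\varphi_e=1,\\
&\sum_{e\in\delta^+(v)}\varphi_e=\sum_{e\in\delta^-(v)}\varphi_e,&&v\ne R_0,\ v\text{ not in layer }T,\\
&\sum_{s\le t}x_s=\sum_{e\in E_t}\xi_e\varphi_e,\qquad y_t=\sum_{e\in E_t}\eta_e\varphi_e,&&t=1,\dots,T,\\
&\varphi\ge0 .
\end{aligned}\tag{6}$$

**Theorem 2.** For a feasible instance satisfying (A1) and (A2), formulation (6) has $O(T^2)$ variables, constraints and nonzero coefficients. For all non-negative, non-increasing $p$ and $f$, every optimal vertex of (6) gives an optimal plan.

*Proof.* The size follows from Section 2.4. The network is acyclic, so the vertices of its unit flow polytope are the incidence vectors of routes. The variables $x$ and $y$ are linear functions of $\varphi$. A route uses exactly one arc of each $E_t$, so at a vertex $(x,y)$ is the plan of that route. By Lemmas 1, 6 and 7, some route gives an optimal plan. □

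The projection of (6) contains all minimal plans. It need not be the convex hull of all plans, which is why the costs must be ordered.

## 4 Lower Bounds

### 4.1 A quadratic lower bound

An *algebraic computation tree* operates on real inputs and constants with $+,-,\times,\div,\sqrt{\ }$, and branches on signs. Its height is its worst-case number of steps. For linear costs and each $T$, Algorithm 1 unrolls into such a tree of height $O(T^2)$. We use the following result.

**Ben-Or's theorem [21].** There are absolute constants $c_1,c_2>0$ such that, if $W\subseteq\mathbb R^N$ has at least $M$ connected components, every algebraic computation tree deciding membership in $W$ has height at least $c_1\log M-c_2N$.

Our instances have two stages. The first offers $n$ choices of ending stock. The cost of the second depends on $n$ ternary digits of that stock.

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Put $\lambda_j=3^{-j}$ and $\pi_j=2^{-j}$, and
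$$\theta=\sum_{j=1}^n\lambda_j<\tfrac12,\qquad C=\sum_{j=1}^n\pi_j\lambda_j<\tfrac15 .$$
For $A\subseteq[n]$, define
$$\lambda(A)=\sum_{j\in A}\lambda_j,\qquad c(A)=\sum_{j\in[n]\setminus A}\pi_j\lambda_j,\qquad \zeta(A)=\lambda(A)+\tfrac12\lambda_n .$$

For $z,v\in\mathbb R^n$, put $q_i=3-3z_i-v_i$. Call $(z,v)$ *admissible* if
$$0\le z_1\le\dots\le z_n\le\theta\qquad\text{and}\qquad 3\ge q_1\ge\dots\ge q_n\ge1 .$$
An admissible pair defines an instance with periods $0,\dots,2n$, constant capacity 3, no fixed or holding costs, and the following data.

| Period | MOQ | Unit cost | Cumulative demand |
|---|---|---|---|
| $0$ | $1$ | $3$ | $1+z_1$ |
| $i$, for $1\le i<n$ | $1$ | $q_i$ | $1+z_{i+1}$ |
| $n$ | $1$ | $q_n$ | $2$ |
| $n+j$, for $1\le j\le n$ | $\lambda_j$ | $\pi_j$ | $2+\lambda_1+\dots+\lambda_j$ |

The MOQs and unit costs are non-increasing, so this is an instance of the problem in [1]. Let $\mathrm{OPT}(z,v)$ be its optimal value. The next two lemmas are proved in Appendix A.

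**Lemma 8.** Let $A,B\subseteq[n-1]$ with $\zeta(A)<\zeta(B)$. Then $\zeta(A)<\lambda(B)<\zeta(B)$ and $3\zeta(A)+c(A)<3\zeta(B)+c(B)$. Moreover, distinct subsets of $[n-1]$ have distinct values of $\zeta$.

**Lemma 9.** Let $(z,v)$ be admissible.

(i) If $z_i=\lambda(A)$ for some $i$ and some $A\subseteq[n]$, then $\mathrm{OPT}(z,v)\le6-v_i+c(A)$.

(ii) If for every $i$ there is $A_i\subseteq[n-1]$ with $z_i=\zeta(A_i)$ and $v_i<c(A_i)$, then $\mathrm{OPT}(z,v)>6$.

Both statements also hold if the capacity is removed.

**Theorem 3.** Consider the $T$-period instances of $S(l_t,u)$ with real data, non-increasing MOQs, non-increasing positive unit costs, and no fixed or holding costs. Every algebraic computation tree that computes the optimal value, or an optimal plan, of all these instances has height $\Omega(T^2)$. The same holds for $S(l_t,\infty)$.

*Proof.* The cost of a plan takes $O(T)$ steps to compute, so it suffices to treat the optimal value. Let $T=2n+1$. For even $T$, append a period with zero demand and the last MOQ and unit cost, which does not change the value.

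Define the *reflection* $(\bar z,\bar v)$ of $(z,v)$ by
$$\bar z_i=\theta-z_{n+1-i},\qquad \bar v_i=C-v_{n+1-i}.$$
Let $W\subseteq\mathbb R^{2n}$ consist of the pairs $(z,v)$ such that $(z,v)$ and $(\bar z,\bar v)$ are both admissible and both have optimal value greater than 6. A tree of height $H$ for the optimal value gives a tree of height $2H+O(n)$ for $W$: test admissibility and then run the tree twice. We show that $W$ has many components.

1. *No point of $W$ has $z_i=\lambda(A)$ with $A\subseteq[n]$.* Otherwise $\bar z_{n+1-i}=\lambda([n]\setminus A)$. Applying Lemma 9(i) to both instances gives
$$v_i<c(A)\qquad\text{and}\qquad C-v_i<c([n]\setminus A)=C-c(A),$$
which is impossible.

2. *$W$ contains many points.* Choose $A_1,\dots,A_n\subseteq[n-1]$ with $\zeta(A_1)<\dots<\zeta(A_n)$, and set
$$z_i=\zeta(A_i),\qquad v_i=c(A_i)-\tfrac12\,6^{-n}.\tag{7}$$
Then $0<z_i<\theta$ and $0<v_i<1/5$, so $1<q_i<3$. By Lemma 8, the $q_i$ decrease. Thus $(z,v)$ is admissible, and $\mathrm{OPT}(z,v)>6$ by Lemma 9(ii).

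   For $A\subseteq[n-1]$ and $A'=[n-1]\setminus A$, we have $\zeta(A)+\zeta(A')=\theta$ and $c(A)+c(A')=C+6^{-n}$. Hence the reflection of a point of the form (7) is again of that form. All such points therefore lie in $W$.

3. *These points lie in distinct components.* Two of them differ in some coordinate $z_i$. By Lemma 8, a number $\lambda(B)$ lies strictly between the two values. A connected subset of $W$ containing both points would contain a point with $z_i=\lambda(B)$, contrary to item 1.

So $W$ has at least $\binom{2^{n-1}}{n}\ge(2^{n-1}/n)^n=2^{\Omega(n^2)}$ components. Ben-Or's theorem gives $2H+O(n)=\Omega(n^2)$. □

The model has no rounding operation, and the instances (7) use numbers with $\Theta(T)$ bits. Theorem 3 therefore does not exclude a faster algorithm for integer data of small bit length.

### 4.2 Dropping an ordering

Hardness under unordered capacities is classical [22]. The point of the next theorem is that a single violated ordering suffices.

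**Theorem 4.** If any one of the orderings of $l_t$, $u_t$, $p_t$, $f_t$ in (A1)–(A4) is dropped and the other three are kept, the problem is NP-hard, even without holding costs. When the dropped ordering is that of $l_t$ or $p_t$, this holds with constant capacity and no fixed costs.

*Proof.* Given positive integers $\alpha_1\ge\dots\ge\alpha_T$, $n$ and $B$, it is NP-complete to decide whether exactly $n$ of the $\alpha_t$ sum to $B$. Indeed, this includes Partition with parts of equal cardinality [23]. Put
$$M=n\alpha_1,\qquad l_t=M+\alpha_t,\qquad u=M+\alpha_1,$$
and let the only demand be $d_T=nM+B$. Since $(n-1)u<d_T$, every plan has at least $n$ active periods. Call a plan *exact* if it has exactly $n$ active periods, $x_t=l_ty_t$ for all $t$, and $X_T=d_T$. An exact plan exists if and only if the answer is yes.

1. *Unit costs.* Let $p_t=1+1/l_t$ and $f_t=0$. The cost is $X_T+\sum_tx_t/l_t\ge d_T+n$, with equality precisely for exact plans.
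2. *MOQs.* In the preceding instance, reverse the order of the pairs $(l_t,p_t)$ and keep the demand in the last period. The optimal value is unchanged, and now $p_t$ is non-increasing.
3. *Fixed costs.* Let $p_t=2$ and $f_t=u-l_t$. The cost is $X_T+\sum_t(x_t-l_ty_t)+uY_T\ge d_T+nu$, with equality precisely for exact plans.
4. *Capacities.* Take instead $l_t=u_t=\alpha_t$, $p_t=1$, $f_t=0$, and the single demand $d_T=B$. A plan of cost $B$ exists if and only if some subset of the $\alpha_t$ sums to $B$. This is Subset Sum [23]. □

## 5 Conclusions

For constant capacity, non-increasing MOQs and non-increasing non-negative linear costs, the complexity of lot sizing in the algebraic computation tree model is $\Theta(T^2)$. The upper bound extends to non-decreasing capacities, non-increasing fixed costs, and non-decreasing holding cost functions. For linear holding costs it also yields an LP formulation of quadratic size. None of the four orderings can be dropped unless P = NP. These results are theoretical, and we report no computational experiments.

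Our lower bound relies on time-dependent MOQs and on long numbers. We leave open whether subquadratic time is possible for linear costs with constant MOQ and capacity, or with integer data of polynomial magnitude.

## References

[1] Y. W. Park, D. Klabjan, Lot sizing with minimum order quantity, Discrete Applied Mathematics 181 (2015) 235–254.

[2] C.-Y. Lee, Inventory replenishment model: lot sizing versus just-in-time delivery, Operations Research Letters 32 (2004) 581–590.

[3] I. Okhrin, K. Richter, The linear dynamic lot size problem with minimum order quantity, International Journal of Production Economics 133 (2011) 688–693.

[4] I. Okhrin, K. Richter, An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities, European Journal of Operational Research 211 (2011) 507–514.

[5] B. Hellion, F. Mangione, B. Penz, A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs, European Journal of Operational Research 222 (2012) 10–16; corrigendum, 2013.

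[6] E. Koca, H. Yaman, M. S. Aktürk, Lot sizing with piecewise concave production costs, INFORMS Journal on Computing 26 (2014) 767–779.

[7] J. Ou, Improved exact algorithms to economic lot-sizing with piecewise linear production costs, European Journal of Operational Research 256 (2017) 777–784.

[8] K. Papadopoulos, A novel exact algorithm for economic lot-sizing with piecewise linear production costs, arXiv:2403.16314.

[9] K. Papadopoulos, Monge matrix searching for lot sizing with piecewise-concave production costs, arXiv:2610.03277.

[10] E.-M. Mehiri, N. Absi, E. Suzanne, Grid theory and polynomiality in dynamic lot-sizing, arXiv:2610.03559.

[11] L. Li, C. Pun, D. Klabjan, Single item lot-sizing problem with minimum order quantity, manuscript, as cited in [1].

[12] C.-S. Chung, C.-H. M. Lin, An $O(T^2)$ algorithm for the NI/G/NI/ND capacitated lot size problem, Management Science 34 (1988) 420–426.

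[13] W. van den Heuvel, A. P. M. Wagelmans, An efficient dynamic programming algorithm for a special case of the capacitated lot-sizing problem, Computers & Operations Research 33 (2006) 3583–3599.

[14] Y. Pochet, L. A. Wolsey, Polyhedra for lot-sizing with Wagner–Whitin costs, Mathematical Programming 67 (1994) 297–323.

[15] Y. Pochet, L. A. Wolsey, Single item lot-sizing with non-decreasing capacities, Mathematical Programming 121 (2010) 123–143.

[16] M. Florian, M. Klein, Deterministic production planning with concave costs and capacity constraints, Management Science 18 (1971) 12–20.

[17] Ö. Kırca, An efficient algorithm for the capacitated single item dynamic lot size problem, European Journal of Operational Research 45 (1990) 15–24.

[18] M. van Herk, A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels, Pattern Recognition Letters 13 (1992) 517–521.

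[19] J. Gil, M. Werman, Computing 2-D min, median, and max filters, IEEE Transactions on Pattern Analysis and Machine Intelligence 15 (1993) 504–507.

[20] R. K. Martin, R. L. Rardin, B. A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research 38 (1990) 127–138.

[21] M. Ben-Or, Lower bounds for algebraic computation trees, Proceedings of the 15th ACM Symposium on Theory of Computing (1983) 80–86.

[22] G. R. Bitran, H. H. Yanasse, Computational complexity of the capacitated lot size problem, Management Science 28 (1982) 1174–1186.

[23] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

## APPENDIX

## A Proof of Lemmas

**Proof of Lemma 2**

If (i) fails, move a sufficiently small positive amount from period $i$ to period $j$. If (ii) fails, reduce $x_i$ by a sufficiently small positive amount. In each case we obtain a different plan with the same setups and no larger cumulative production. This contradicts minimality. □

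**Proof of Lemma 3**

(i) Suppose that $I_j\ge x_t$ for all $t\le j\le k$. Make period $t$ idle. If $k<T$, produce the amount $x_t$ in the idle period $k+1$ instead. This is allowed because $[l_t,u_t]\subseteq[l_{k+1},u_{k+1}]$ by (A1) and (A2).

For $t\le j\le k$, the value $X_j$ falls by $x_t$ and $Y_j$ falls by 1. All other values of $X$ and $Y$ are unchanged. We obtain a different plan that dominates the given one, a contradiction. Taking $t=k$ gives $I_k<x_k$.

(ii) Suppose that $I_t\ge2x_t$, and take $j$ from part (i). Then
$$X_{t-1}=D_t+I_t-x_t\ge D_t+x_t>D_t+I_j .$$
We cancel the lot in period $t$ and produce at capacity until we catch up with the given plan. Formally, for $t\le s\le j$ put
$$U_s=X_{t-1}+\sum_{r=t+1}^s u_r,\qquad X'_s=\min\{X_s,U_s\},$$
and put $X'_s=X_s$ for all other $s$. Let $y'$ agree with $y$ except that $y'_t=0$.

By (4), $U_s>D_s+I_j$ for $t\le s\le j$. Hence $X'_s\ge D_s$ for all $s$. Also $U_j>X_j$, so $X'_j=X_j$ and the lots after period $j$ are unchanged. Next, $X'_t=X_{t-1}$, so $x'_t=0$.

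For $t<s\le j$, the sequences $X$ and $U$ have increments $x_s$ and $u_s$. The increment $x'_s$ of their pointwise minimum lies between these two numbers. Since $s$ is active, $x'_s\in[l_s,u_s]$.

Thus $(x',y')$ is a different plan that dominates $(x,y)$, a contradiction. □

**Proof of Lemma 5**

We use backward induction, starting from $X_b=D_b=Z^b_b$. Suppose that $X_s=Z^b_s$ with $i<s\le b$.

1. Case: $s$ is active. Then $Z^b_s-u_s=X_{s-1}\ge D_{s-1}$, and (5) gives $Z^b_{s-1}=X_{s-1}$.

2. Case: $s$ is idle. We claim that $I_{s-1}<u_s$. If no earlier period is active, then $I_{s-1}=0<u_s$. Otherwise, the last active period $k<s$ ends a run, and Lemma 3(i) and (A2) give
$$I_{s-1}\le I_k<x_k\le u_k\le u_s .$$
Therefore $Z^b_s-u_s=X_{s-1}-u_s<D_{s-1}$, and (5) gives $Z^b_{s-1}=Z^b_s=X_{s-1}$. □

**Proof of Lemma 7**

Put $w=u_t-l_t$. Divide the sorted lower nodes of layer $t-1$ into blocks. A block starts at the first unassigned node, say of level $\beta$, and contains all unassigned nodes of level at most $\beta+w$. Consecutive starting levels differ by more than $w$.

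The link arcs into an upper node of level $Z$ come from the lower nodes with level in the window $[\gamma,\gamma+w]$, where $\gamma=Z-u_t$. At most one block starts in this window, and it contributes a prefix. Among the blocks that start below $\gamma$, only the last can meet the window. Its levels are less than $\gamma+w$, so it contributes a suffix. Blocks that start above the window contribute nothing.

For each lower node $v$, create auxiliary nodes $v^{\le}$ and $v^{\ge}$, and arcs from $v$ to both. Whenever $v'$ immediately follows $v$ in a block, add the arcs $v^{\le}\to v'^{\le}$ and $v'^{\ge}\to v^{\ge}$. All these arcs have length zero. The lower nodes feeding $v^{\le}$ form the prefix of its block that ends at $v$. Those feeding $v^{\ge}$ form the suffix that starts at $v$.

Hence at most two arcs from auxiliary nodes, each with label 1 and length $f_t+g_t(Z)$, reproduce all link arcs into a given upper node. The length of a link arc depends only on its head, so lengths are preserved. As $Z$ increases, both ends of the window move forward. One simultaneous scan of the two sorted lists therefore finds all these arcs. □

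**Proof of Lemma 8**

Let $A$ and $B$ be distinct subsets of $[n-1]$, and let $k$ be the smallest index at which they differ. Since $\sum_{j=k+1}^n\lambda_j<\lambda_k/2$, the set containing $k$ has the larger value of $\lambda(\cdot)$, by more than $\lambda_k/2$. In particular, $\zeta(A)\ne\zeta(B)$.

Suppose that $\zeta(A)<\zeta(B)$. Then $\lambda(B)-\lambda(A)>\lambda_k/2>\lambda_n/2$, which gives $\zeta(A)<\lambda(B)<\zeta(B)$. Finally,
$$|c(A)-c(B)|\le\sum_{j\ge k}\pi_j\lambda_j<\tfrac34\lambda_k<3\big(\zeta(B)-\zeta(A)\big).\qquad\square$$

**Proof of Lemma 9**

(i) Produce $1+z_i$ in period 0, one unit in period $i$, and $\lambda_j$ in period $n+j$ for each $j\notin A$. The first lot covers the demand through period $i-1$. The stock after period $n$ is $z_i=\lambda(A)$, which covers the periods $n+j$ with $j\in A$. No lot exceeds 3, and the cost is
$$3(1+z_i)+q_i+c(A)=6-v_i+c(A).$$

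(ii) We do not use the capacity in this part. Consider an optimal plan. If it produces nothing in periods $1,\dots,n$, then it produces at least 2 in period 0, at unit cost 3. Total demand exceeds 2 and all unit costs are positive, so the cost exceeds 6.

Otherwise, let $i$ be the first active period in $\{1,\dots,n\}$, and write $A=A_i$. Then $x_0\ge1+z_i$ and $x_i\ge1$. So the stock after period $n$ is $z_i+w_0$ for some $w_0\ge0$. All unit costs through period $n$ are at least 1, so these periods cost at least
$$3(1+z_i)+q_i+w_0=6-v_i+w_0 .$$
Put $w_j=x_{n+j}$ for $j\in[n]$, and recall that $\pi_0=1$. Since $v_i<c(A)$, it suffices to prove
$$\sum_{j=0}^n\pi_jw_j\ge c(A).\tag{8}$$

Define $w^*_0=0$, $w_j^*=0$ for $j\in A$, and $w^*_j=\lambda_j$ for $j\in[n]\setminus A$. Then $\sum_j\pi_jw^*_j=c(A)$. Starting from stock $z_i=\zeta(A)$, the lots $w^*$ leave after period $n+j$ the stock
$$\sigma_j=\tfrac12\lambda_n+\sum_{r\in A,\ r>j}\lambda_r\le\tfrac12\lambda_j\qquad(j\in[n]).$$
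The inequality uses $A\subseteq[n-1]$.

Let $\Delta_j=\sum_{r=0}^j(w_r-w^*_r)$. The stock of the given plan after period $n+j$ is $\sigma_j+\Delta_j\ge0$. Hence $\Delta_j\ge-\lambda_j/2$ for $j\in[n]$, while $\Delta_0=w_0\ge0$. Summation by parts gives
$$\sum_{j=0}^n\pi_jw_j-c(A)=\sum_{j=0}^{n-1}(\pi_j-\pi_{j+1})\Delta_j+\pi_n\Delta_n .\tag{9}$$

If no $\Delta_j$ is negative, (8) follows. Otherwise, let $k\ge1$ be the first index with $\Delta_k<0$. Then $w_k<w^*_k$, so $w^*_k=\lambda_k$, and the MOQ forces $w_k=0$. Thus $\Delta_{k-1}=\Delta_k+\lambda_k\ge\lambda_k/2$.

Also $\Delta_j\ge0$ for $j<k$, and $\Delta_j\ge-\lambda_k/2$ for $j\ge k$. The coefficients in (9) with $j\ge k$ sum to $\pi_k$. So the right side of (9) is at least
$$(\pi_{k-1}-\pi_k)\frac{\lambda_k}{2}-\pi_k\frac{\lambda_k}{2}=0 .$$
This proves (8). □
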